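# IGNITION FROM INFINITE VELOCITY: THE SHARP RANGE OF THE KINETIC LIMIT FOR STOCHASTIC JUMP TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic jump transformer with elastic collisions and rates of size at most $\langle v-w\rangle^\gamma$ is known to approximate its kinetic equation when $\gamma\le1$ and the initial laws obey a Gaussian moment bound. We determine how far these hypotheses can be relaxed. For $\gamma\ge0$ and $p\ge2$, the population law converges for every Lipschitz target, uniformly under a bound on the $p$th velocity moment, if and only if $\gamma\le2$ and $p\ge2+\gamma$.

The main step is a counterexample in classical kinetic theory. For each $0<\gamma\le2$ we construct a smooth isotropic collision kernel, bounded by $|v-w|^\gamma$, and a smooth stationary density with all moments below $2+\gamma$. From this density the homogeneous Boltzmann equation has a continuum of solutions that conserve momentum and energy and satisfy the entropy inequality. Conservative solutions are also nonunique for three-dimensional hard spheres with an analytic spatial mollifier that vanishes on a plane, starting from a singular law. For these rates, no estimator based on samples of the initial law is uniformly consistent below the critical moment.

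## 1 INTRODUCTION

A learned collision law is useful if it can be fitted once and reused on many initial populations. Anonymous (2026) proves such a guarantee for the stochastic jump transformer, in which attention sets the rate of random pair interactions. Theorem E.1 of that paper takes a joint limit in coefficient accuracy, particle number, and depth. It allows rates that grow at most linearly with relative speed, and it is uniform over initial laws with a common Gaussian moment bound.

The classical theory suggests that the tail hypothesis could be almost removed, since the homogeneous hard-sphere equation has a unique conservative solution for every datum of finite energy. A learned rate, however, may vanish. Fast particles can then store energy until some disturbance makes them collide. We show that when the moment of order $2+\gamma$ diverges, this energy can be released with no initial disturbance at all. We call this *ignition*.

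**Related work.** Spatially mollified collisions and their moment inequalities go back to Povzner (1962). Weighted $L^1$ uniqueness estimates were developed by Arkeryd (1972) and Di Blasio (1974). For cutoff kernels with the exact speed dependence $|v-w|^\gamma$, $0<\gamma\le2$, Mischler & Wennberg (1999) prove uniqueness of conservative solutions at finite energy, and Lu & Mouhot (2012) extend this to measures. Friesen et al. (2022) prove Wasserstein stability for mollified equations under exponential moments. A moment of order $2+\gamma$, or its analogue, is a sufficient condition in recent uniqueness results for related models (He et al., 2026; Luo & Liu, 2026). We know of no earlier example showing that this exponent is necessary.

The known nonuniqueness examples are of other kinds. The solutions of Wennberg (1999) gain energy. Norris (1999) constructs distinct mass-conserving solutions of a coagulation equation with a rapidly growing kernel. OpenAI (2026) obtains nonuniqueness for the spatially local hard-sphere equation from a datum with bounded velocities. In our setting such data have a unique conservative solution when $\gamma\le2$.

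**Results.** Theorem A gives the exact range of $(\gamma,p)$ for the limit of the population law. Its positive part combines the classical weighted estimate with the compactness method of Graham & Méléard (1997). Its obstruction for $\gamma>2$ adapts a gelation argument from coagulation theory (Jeon, 1998; Escobedo et al., 2002). The main contribution is Theorem B, which constructs ignition for two reversible, context-independent rates and supplies the matching lower bound on $p$.

### 1.1 Elastic rate attention and its kinetic equation

Let $E=\mathbb T^d\times\mathbb R^d$ with $d\ge2$. Write $z=(x,v)$, $z_*=(y,w)$, $u=v-w$, and $\langle v\rangle=(1+|v|^2)^{1/2}$. Set $M_p(\mu)=\int\langle v\rangle^p\,d\mu$. Free flight is $\mathsf T_t(x,v)=(x+tv,v)$. A mark $n$ with uniform law $\nu$ on $S^{d-1}$ gives the collision $v'=v-(u\cdot n)n$, $w'=w+(u\cdot n)n$, which occurs at rate
$$\lambda=\langle u\rangle^\gamma\,a(t,\mu,z,z_*,n).\tag{1}$$

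The multiplier $a$ is *admissible* if it takes values in some interval $[0,A]$, is jointly continuous, is symmetric in $(z,z_*)$, and is $W_1$-Lipschitz in $\mu$, uniformly on finite horizons. It is *Lipschitz* if it is also uniformly Lipschitz in $(t,z,z_*)$, as in Anonymous (2026).

Put $\Delta\varphi=\varphi(x,v')+\varphi(y,w')-\varphi(z)-\varphi(z_*)$. The kinetic equation is
$$\frac d{dt}\langle\varphi,\mu_t\rangle=\mathcal A_t^\varphi(\mu_t):=\langle v\cdot\nabla_x\varphi,\mu_t\rangle+\langle\varphi,Q_t(\mu_t)\rangle,\qquad \langle\varphi,Q_t(\mu)\rangle=\frac12\int\lambda\,\Delta\varphi\,d\mu\,d\mu\,d\nu.\tag{2}$$
A *solution* on $[0,T]$ is a narrowly continuous curve of probability laws satisfying (2) in integrated form for $\varphi\in C_c^1(E)$, with $\sup_tM_2(\mu_t)<\infty$ and $\int_0^TM_\gamma(\mu_t)\,dt<\infty$. It is *conservative* if $M_2(\mu_t)$ is constant.

### 1.2 The network and the joint limit

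The network starts from $N$ independent samples of $\mu_0$ and applies $L$ blocks of duration $h=T/L$. Each block streams all particles by $\mathsf T_h$ and draws a uniform matching. Each matched pair then independently draws a mark and collides with probability $1-e^{-h\lambda_m}$. Here $\lambda_m$ is (1) with a module $a_m$ in place of $a$, evaluated at the streamed empirical law. Write $\mu_t^{N,L,m}$ for the empirical law, held constant between blocks.

Symmetric modules $a_m\in[0,A]$ are *consistent* if $a_m\to a$ uniformly on each set $\{t+|v|+|w|+M_2(\mu)\le R\}$. Every admissible $a$ has a consistent sequence of attention modules with fixed token dimension (Anonymous, 2026, Proposition A.3 and Appendix A.2, based on Furuya et al., 2025). The property under study is
$$\lim_{m,N,L\to\infty}\ \sup_{M_p(\mu_0)\le M}\ \mathbb E\sup_{t\le T}W_1\big(\mu_t^{N,L,m},\mu_t\big)=0\qquad\text{for all }M,T<\infty,\tag{3}$$
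where $\mu_t$ is a conservative solution from $\mu_0$.

## 2 WHICH RATES AND TAILS ADMIT A KINETIC LIMIT?

**Theorem A (The sharp range).** *Let $d\ge2$, $\gamma\ge0$, and $p\ge2$.*

*(i) Suppose $\gamma\le2$ and $p\ge2+\gamma$. For every admissible $a$, each $\mu_0$ with $M_p(\mu_0)<\infty$ has exactly one conservative solution, and (3) holds for every consistent sequence. If $\gamma\le2$ and $\inf a>0$, the same conclusions hold for every $p>2$.*

*(ii) Suppose $\gamma\le2$ and $p<2+\gamma$. There are a Lipschitz multiplier and $M<\infty$ with the following property. For each $T\in(0,1]$ there is $\varepsilon_T>0$ such that, for every $N$ and every randomized estimator $\widehat\mu$ based on $N$ independent samples of $\mu_0$,*
$$\sup_{\mu_0}\ \mathbb E\,W_1(\widehat\mu,\mu_T)\ge\varepsilon_T/2.$$
*The supremum is over compactly supported laws with $M_p(\mu_0)\le M$, and $\mu_t$ is their unique conservative solution. In particular, (3) fails for every choice of modules.*

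*(iii) Suppose $\gamma>2$. There are a Lipschitz multiplier, a compactly supported $\mu_0$, and $T<\infty$ for which (2) has no solution on $[0,T]$ in the sense of Section 1.1.*

**Interpretation.** For rates of hard-sphere growth, the Gaussian moment can be replaced by the third moment and by no lower one. The lower bound applies to any architecture, even one that knows the rate exactly. It uses only initial laws whose conservative evolution is unique, so it does not depend on a choice among solutions. The last sentence of (i) shows that the obstruction for $p>2$ requires a multiplier with infimum zero.

## 3 IGNITION: TWO REVERSIBLE COLLISION LAWS

Let $0<\gamma\le2$ and $\widehat u=u/|u|$. Both examples have the form
$$\lambda=c_d\,|\widehat u\cdot n|^{d-2}B(z,z_*),\qquad 0\le B\le|u|^\gamma,\tag{4}$$
where $c_d$ normalizes the angular factor to have $\nu$-mean one. The angle $\theta\in[0,\pi/2]$ between $\pm n$ and $\widehat u$ then has density proportional to $\sin^{d-2}(2\theta)$. Scattering is therefore isotropic: each outgoing velocity has the law of
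$$V'=\frac{v+w}2+\frac{|u|}2\,\sigma,\qquad\sigma\sim\nu.$$

Each example comes with a slow *core* $S_0\subset E$ and fast *beams* $S_k\subset E$, $k\ge2$. They carry probability laws $\pi_k$. Put $v^{(0)}=0$ and $v^{(k)}=2^ke_1$.

**The window model.** Let $Z=\{2^k-2^j:k\ge j\ge0\}$, with $j,k$ integers. Choose a smooth $b:\mathbb R\to[0,1]$ with bounded derivatives, such that $b=0$ where $\operatorname{dist}(\cdot,Z)\le2$ and $b=1$ where $\operatorname{dist}(\cdot,Z)\ge3$. Set
$$B=b(|u|)\,|u|^\gamma,\qquad S_k=\mathbb T^d\times\{|v-v^{(k)}|\le1\}.$$
Let $\pi_k$ have uniform position and velocity density $\chi(v-v^{(k)})$, for a fixed smooth probability density $\chi$ supported in the unit ball.

For spatially uniform laws, (2) is now the classical homogeneous Boltzmann equation. Its kernel equals $|u|^\gamma$ outside a set of relative speeds whose length in $[0,r]$ is $O(\log^2r)$.

**The mollified hard-sphere model.** Let $d=3$, $\gamma=1$, and
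$$\lambda=\beta(x-y)\,|u\cdot n|,\qquad\beta(x)=1-\cos2\pi x_3.$$
This is one of the hard-sphere targets of Anonymous (2026, equation (58)). It has the form (4) with $B=\sin^2(\pi(x_3-y_3))\,|u|$. Let $S_k=\{x_3=0,\ v=v^{(k)}\}$, with uniform law $\pi_k$.

**The initial law.** In both models the multiplier is Lipschitz, and a collision has the same rate as its reverse. The sets $S_k$ and laws $\pi_k$ are invariant under free flight, and $B=0$ on every $S_j\times S_k$. Hence every mixture of the $\pi_k$ with finite energy is stationary. Define
$$\mu_*=\omega_0\pi_0+\sum_{k\ge k_0}\omega_k\pi_k,\qquad\omega_k=k^\alpha2^{-(2+\gamma)k},\qquad\alpha=5+36/\gamma.\tag{5}$$
Here $k_0\ge2$ is chosen so that $\sum_{k\ge k_0}\omega_k\le1/4$, and $\omega_0$ is the remaining mass. This law misses the critical moment only by a power of a logarithm:
$$\int\frac{\langle v\rangle^{2+\gamma}}{\log^{\alpha+2}(e+|v|)}\,d\mu_*<\infty.$$

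**Theorem B (Ignition).** *In either model, the following hold. In (ii) and (iii), $T\in(0,1]$ is arbitrary and $\varepsilon_T>0$ depends only on $T$ and the model.*

*(i) For every $\tau\ge0$ there is a global solution that equals $\mu_*$ on $[0,\tau]$ and differs from $\mu_*$ at every time in $(\tau,\tau+1]$. It conserves momentum and energy, and $M_p$ is locally bounded for every $p<2+\gamma$. In the window model it is spatially uniform and has velocity densities $f_t$ with $f_0\in C^\infty$ and*
$$\int f_t\log f_t\le\int f_0\log f_0<\infty.$$

*(ii) For all large $K$ there are compactly supported laws $\mu^K,\widetilde\mu^K$, at total-variation distance at most $2^{-\gamma K}$, whose conservative solutions are at $W_1$ distance at least $\varepsilon_T$ at time $T$. For each $p<2+\gamma$, their $p$th moments are bounded uniformly in $K$.*

*(iii) Replace $B$ by $B_\delta=(1-\delta)B+\delta|u|^\gamma$, with any $\delta\in(0,1]$. Every conservative solution from $\mu_*$ then has $W_1(\mu_T,\mu_*)\ge\varepsilon_T$. Moreover, the unperturbed rate has two consistent module sequences, each with $N,L\to\infty$, that give different predictions from $\mu_*$. Along the first, $W_1(\mu_T^{N,L,m},\mu_*)\to0$ in probability. Along the second, this distance is at least $\varepsilon_T/2$ with probability tending to one.*

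**Interpretation.** Part (i) shows that the uniqueness theorem of Mischler and Wennberg fails once the cross section is switched off on a sparse set of speeds. Conservation and the entropy inequality do not restore it. Part (iii) shows that an arbitrarily small uniform error in the multiplier can change the prediction by a fixed amount, for a single initial law.

**How ignition occurs.** The following count explains the exponent; Appendix B gives the proof. Suppose a small mass $y$ has been scattered out of the core and beams. A beam of speed $R$ and mass $\omega$ hits it at rate about $\omega R^\gamma y$. Each hit releases energy of order $R^2$, which later collisions with the core divide among about $R^2$ newly scattered particles. The gain around this loop is $\omega R^{2+\gamma}$, which is the beam's contribution to the critical moment.

In (5) these gains tend to infinity. We show that beam $k$ amplifies a disturbance from size $2^{-\gamma(k+1)}$ to size $2^{-\gamma k}$ within time $k^{-2}$. Since these times are summable, a disturbance reaches macroscopic size in a time that does not depend on how small it was.

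## 4 PERSPECTIVE: WHAT STRUCTURE DOES NOT CONTROL

Conservation and reversibility can be built into a jump block exactly. Both examples have these properties and are still unstable. Reuse across initial laws needs a further condition, such as control of $M_{2+\gamma}$ or nondegeneracy of the target rate.

The critical moment also matters when it is finite. In either model and for large $M$, worst-case error below $\varepsilon_T/4$ on $\{M_{2+\gamma}\le M\}$ requires $N\ge\exp(cM^{1/(\alpha+1)})$ samples (Appendix B.4).

Our results concern population laws, and we make no claim about tagged kernels. The exponent $\alpha$ is not optimized. We do not know whether hard spheres can ignite with a mollifier that is positive at the origin.

## REPRODUCIBILITY STATEMENT

The proofs are in Appendices A–C. Besides standard analysis and probability, they use the existence of consistent modules stated in Section 1.2 and the bounded-kernel theorem of Arkeryd stated in Appendix B.4. There are no experiments.

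## AI USE STATEMENT

An AI model produced the results and the text. The proofs have not been independently or formally verified.

## A THE JOINT LIMIT AT THE CRITICAL MOMENT

Along any solution, $Q_t(\mu_t)$ is a signed measure with time-integrable total variation. Testing (2) along free flight gives the mild form
$$\langle\varphi,\mu_t\rangle=\langle\varphi\circ\mathsf T_t,\mu_0\rangle+\int_0^t\langle\varphi\circ\mathsf T_{t-s},Q_s(\mu_s)\rangle\,ds.\tag{6}$$
This is an identity of finite measures, so it holds for all bounded Borel $\varphi$. For the rest of this appendix, $0\le\gamma\le2$ and $a$ is admissible.

### A.1 Moments and uniqueness

**Lemma A.1 (Moment propagation).** *Let $p\ge2$ and $M_p(\mu_0)\le M$.*

*(a) Every conservative solution satisfies $M_p(\mu_t)\le Me^{CMt}$, with $C=C(p,A)$.*

*(b) For all $R,S>0$, the network satisfies $\mathbb P(\sup_{t\le T}M_p(\mu_t^{N,L,m})>R)\le M/S+Me^{CTS}/R$.*

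*(c) If $p>2$ and $\inf a>0$, every conservative solution has $\int_0^TM_{p+\gamma}(\mu_t)\,dt<\infty$.*

*Proof.* Put $q=p/2$, $X=\langle v\rangle^2$, $X_*=\langle w\rangle^2$, and
$$\Psi_R(X)=\int_0^Xq\min(s,R)^{q-1}ds.$$
This function is convex and vanishes at zero, and a collision preserves $X+X_*$. For $X\ge X_*$ it follows that
$$\Delta\Psi_R\le\Psi_R(X+X_*)-\Psi_R(X)\le X_*\Psi_R'(2X)\le CX_*\Psi_R(X)/X.$$
Since $\lambda\le C\max(X,X_*)$, we obtain
$$\lambda(\Delta\Psi_R)_+\le C\big(X_*\Psi_R(X)+X\Psi_R(X_*)\big).\tag{7}$$
The function $\Psi_R(X)-qR^{q-1}X$ is bounded. By (6) and conservation of energy, $\Psi_R$ is therefore a valid test. Gronwall's lemma and $R\to\infty$ give (a).

In the network, energy is constant, and a given pair collides with probability at most $h\int\lambda_m\,d\nu/(N-1)$. By (7) with $R=\infty$, the process
$$\big(1+ChM_2(\mu_0^{N,L,m})\big)^{-j}M_p(\mu_{jh}^{N,L,m})$$
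is a nonnegative supermartingale. Its maximal inequality and Markov's inequality for the initial energy give (b).

For (c), part (a) and (7) bound the time integral of $\int\lambda(\Delta\Psi_R)_+$ uniformly in $R$. The tested equation then gives such a bound for the negative part. By Fatou's lemma,
$$\int_0^T\!\!\int\lambda\,(\Delta\langle v\rangle^p)_-\,d\mu_t\,d\mu_t\,d\nu\,dt<\infty.$$
The ball $|w|^2\le2M$ has mass at least $1/2$. Uniformly for $w$ in this ball, as $|v|\to\infty$,
$$\langle v\rangle^{-p}\Delta\langle v\rangle^p=s^p+(1-s^2)^{p/2}-1+o(1),\qquad s=|v\cdot n|/|v|.$$
The main term is negative for $0<s<1$. Hence $\int\lambda(\Delta\langle v\rangle^p)_-\,d\nu\ge c\langle v\rangle^{p+\gamma}$ for such $w$ and all large $|v|$. This proves (c). □

**Lemma A.2 (Weighted uniqueness).** *Two solutions $f,g$ with the same initial law coincide if $\int_0^T[M_{2+\gamma}(f_t)+M_{2+\gamma}(g_t)]\,dt<\infty$.*

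*Proof.* Put $\eta=f-g$, $\bar f=(f+g)/2$, and $\psi=\langle v\rangle^2$. Let $\lambda^f,\lambda^g$ be the rates in the two contexts. By symmetry, $Q(f)-Q(g)=G-\Lambda\eta$, where $\Lambda(z)=\int\lambda^f\,\bar f(dz_*)\,d\nu$ and
$$\langle\varphi,G\rangle=\int\lambda^f\big[\varphi(x,v')+\varphi(y,w')-\varphi(z_*)\big]\eta(dz)\bar f(dz_*)\,d\nu+\frac12\int(\lambda^f-\lambda^g)\Delta\varphi\,dg\,dg\,d\nu.$$
We have $\psi(v')+\psi(w')=\psi(v)+\psi(w)$, $\lambda^f\le C\psi(v)\langle w\rangle^\gamma$, and $W_1(f,g)\le C\langle\psi,|\eta|\rangle$. Therefore
$$\langle\psi,|G|\rangle\le\langle\Lambda\psi,|\eta|\rangle+CM_{2+\gamma}(\bar f)\langle\psi,|\eta|\rangle.\tag{8}$$

Work in coordinates moving with free flight. Since $\Lambda$ is bounded on bounded velocity sets, (6) and an integrating factor give
$$|\eta_t|\le\xi_t:=\int_0^te^{-\int_s^t\Lambda_r\,dr}|G_s|\,ds.$$
By Fubini's theorem, $\xi_t+\int_0^t\Lambda_s\xi_s\,ds=\int_0^t|G_s|\,ds$. Hence
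$$\langle\psi,|\eta_t|\rangle+\int_0^t\langle\Lambda_s\psi,|\eta_s|\rangle\,ds\le\int_0^t\langle\psi,|G_s|\rangle\,ds.$$
Insert (8). The terms containing $\Lambda$ are finite and cancel, and Gronwall's lemma gives $\eta=0$. □

### A.2 Passing the network to the limit

Assume $p>2$, or $p=2$ and $\gamma=0$. The set $\mathcal K_R=\{M_p\le R\}$ is $W_1$-compact. For $\mu\in\mathcal K_R$, pairs with $|v|+|w|>S$ contribute at most $C_{\varphi,R}S^{\gamma-p}$ to $\langle\varphi,Q_t(\mu)\rangle$. Thus $\mathcal A^\varphi$ is continuous on $[0,T]\times\mathcal K_R$.

Fix a countable family $\varphi_l\in C_c^\infty(E)$ that approximates each $C_c^1$ function in $C^1$, with supports in a common compact set. For a curve $\eta$ and an initial law $\mu_0$, define the defects
$$\operatorname{def}_l(\eta)=\sup_{t\le T}\Big|\langle\varphi_l,\eta_t-\mu_0\rangle-\int_0^t\mathcal A_s^{\varphi_l}(\eta_s)\,ds\Big|.$$

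**Lemma A.3 (Approximate solutions).** *Let $\eta^i:[0,T]\to\mathcal K_R$ be measurable curves, each of constant energy, with $\operatorname{def}_l(\eta^i)\to0$ for every $l$. Then a subsequence converges uniformly in $W_1$ to a conservative solution from $\mu_0$.*

*Proof.* Each function $t\mapsto\langle\varphi_l,\eta_t^i\rangle$ is uniformly within $o(1)$ of a Lipschitz function whose constant does not depend on $i$. By Arzelà–Ascoli, these functions converge uniformly along a diagonal subsequence. The $\varphi_l$ separate points of the compact set $\mathcal K_R$, so the curves converge uniformly in $W_1$. Continuity of $\mathcal A^{\varphi_l}$ shows that the limit solves (2).

If $p>2$, then $M_2$ is continuous on $\mathcal K_R$, so the limit is conservative. If $\gamma=0$, test (6) with $\min(\langle v\rangle^2,S)$ and let $S\to\infty$ by dominated convergence. □

**Lemma A.4 (Limit points of the network).** *Let the modules be consistent, let $m,N,L\to\infty$, and let the initial laws converge to $\mu_0$ with $M_p\le M$. Then conservative solutions from $\mu_0$ exist. The uniform $W_1$ distance from $\mu^{N,L,m}$ to the set of these solutions tends to zero in probability.*

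*Proof.* Fix $R$ and $\varphi=\varphi_l$. Consider a block that starts at time $t$ from an empirical law $\mu\in\mathcal K_R$. Streaming changes $\langle\varphi,\mu\rangle$ by $h\langle v\cdot\nabla_x\varphi,\mu\rangle+O(h^2)$. It produces $\bar\mu\in\mathcal K_R$ with $W_1(\bar\mu,\mu)\le hR$.

A given pair is matched with probability $q_N\in\{1/(N-1),1/N\}$. Since $\Delta\varphi=0$ on the diagonal, the mean collision increment is
$$\frac{Nq_N}2\int(1-e^{-h\lambda_m})\,\Delta\varphi\,d\bar\mu\,d\bar\mu\,d\nu.$$
For $|v|+|w|\le S$ we have $h^{-1}(1-e^{-h\lambda_m})\to\lambda$ uniformly. The other pairs contribute $O(hS^{\gamma-p})$. The full mean increment is therefore $h\mathcal A_t^\varphi(\mu)+o(h)$, uniformly on $\mathcal K_R$.

Given the matching, the pair increments are independent and of size $O(1/N)$. Their acceptance probabilities sum to at most $ChNR$. So their sum has conditional variance $O(h/N)$ and conditional mean $O(h)$. As in Anonymous (2026, Appendix D.2), the total variance is $O(h/N+h^2)$.

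Stop the network when it leaves $\mathcal K_R$, and apply Doob's inequality. Together with the law of large numbers at time zero, this shows that $\sum_l2^{-l}\min(1,\operatorname{def}_l)\to0$ in probability on the event of no exit.

Suppose the distance in the statement exceeds some $\epsilon>0$ with probability above $\epsilon$ along a subsequence. The distance to an empty set is taken to be infinite. By Lemma A.1(b), choose $R$ with exit probability below $\epsilon/2$. We can then select realizations that stay in $\mathcal K_R$, have defects tending to zero, and remain at distance above $\epsilon$. This contradicts Lemma A.3. □

*Proof of Theorem A(i).* Lemma A.4 gives existence, and Lemmas A.1 and A.2 give uniqueness. If (3) failed, we could choose a violating sequence whose initial laws converge to some $\mu_0$. By Lemmas A.1(a) and A.3, their solutions converge uniformly to the solution from $\mu_0$. By Lemma A.4, the empirical curves converge to the same solution in probability. The errors are at most $C+M^{1/2}+M_2(\mu_0^{N,L,m})^{1/2}$, which is bounded in $L^2$. They therefore converge in mean, a contradiction. □

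## B THE IGNITION CONSTRUCTION

The proof follows one observable that measures the scattered population. We show that collisions between fast and slow particles increase it, that a beam survives while it is small, and that a surviving beam makes it grow quickly. Constants $c,C>0$ depend only on the model and may change from line to line.

### B.1 An observable that grows when energy is divided

Let $\kappa(s)=\min(1,s_+)$, and define
$$\zeta(v)=\kappa\big(\operatorname{dist}(|v|,Z)-5\big)\,\kappa\big(\operatorname{dist}(v_1,Z)-5\big)\,\kappa\big(|v_d|-\langle v\rangle^{3/4}\big),$$
$$\Phi(X)=\frac X{\log(e+X)},\qquad\phi(v)=\zeta(v)\,\Phi(|v|^2).$$
The function $\Phi$ is increasing. The function $\phi$ is continuous and satisfies $0\le\phi\le|v|^2$. It vanishes on every $S_k$, because $0$ and all powers of two belong to $Z$.

**Lemma B.1 (Splitting gain).** *There is $r_0>2$ such that, whenever $r=|v|\ge r_0$ and $|w|\le r^{3/4}$,*
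$$2\,\mathbb E\big[\zeta(V')\,\Phi(\min(|V'|^2,r^2))\big]-\Phi(r^2)\ge c\,\frac{r^2}{\log^2r}.$$

*Proof.* Let $s=\sigma\cdot(v+w)/|v+w|$ and $U=(1+s)/2$. Then
$$|V'|^2=\frac{r^2+|w|^2}2+\frac P2\,s,\qquad P=|v+w|\,|v-w|\in\big[r^2-|w|^2,\ r^2+|w|^2\big].$$
Hence $\min(|V'|^2,r^2)\ge r^2U$. Since $\mathbb EU=1/2$,
$$2\mathbb E\Phi(r^2U)-\Phi(r^2)=2r^2\,\mathbb E\Big[\frac U{\log(e+r^2U)}-\frac U{\log(e+r^2)}\Big]\ge c\,\frac{r^2}{\log^2r}.$$
For the last step, the integrand is nonnegative, and it is at least $c/\log^2r$ on $\{1/4\le U\le1/2\}$.

It remains to insert $\zeta$. We have $|V'|\le2r$, and $Z\cap[0,3r]$ has $O(\log^2r)$ points. So $\zeta(V')<1$ forces one of three events:

- $|V'|^2$ lies in a fixed set of length $O(r\log^2r)$;
- $V_1'$ lies in a fixed set of length $O(\log^2r)$;
- $|V_d'|\le Cr^{3/4}$.

For large $r$, the variable $|V'|^2$ is affine in $s$ with slope at least $r^2/4$. The variables $V_1'$ and $V_d'$ are affine in $\sigma_1$ and $\sigma_d$ with slope at least $r/4$. Any coordinate of $\sigma$ has density at most $C(1-s^2)^{-1/2}$, so it falls in a set of length $l$ with probability at most $C\sqrt l$. Thus $\mathbb P(\zeta(V')<1)\le Cr^{-1/8}$. Inserting $\zeta$ costs at most $Cr^{15/8}$, which is $o(r^2/\log^2r)$. □

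The last estimate also shows that $\phi$ is unbounded. Fix a spatially uniform law $\pi_{\rm s}$ with smooth, compactly supported density and $\langle\phi,\pi_{\rm s}\rangle\ge1$. Obtain $\mu^K$ from $\mu_*$ by moving the mass of all beams $k>K$ to $\pi_0$. For $K\ge k_0$ with $2^{-\gamma K}\le1/4$, define the seeded law
$$\widetilde\mu^K=\mu^K+2^{-\gamma K}(\pi_{\rm s}-\pi_0).\tag{9}$$
Both laws have $M_p\le M_p(\mu_*)+M_p(\pi_{\rm s})$.

### B.2 Production and depletion

Through Proposition B.4, let $\mu_t$ be any conservative solution on $[0,1]$ for a kernel $B_\delta$, $\delta\in[0,1]$. Its initial law is $\widetilde\mu^K$ or $\mu_*$; in the latter case put $K=\infty$. Note that $B\le B_\delta\le|u|^\gamma$. **No constant below depends on $\delta$, $K$, or the choice of solution.**

Set $p_0=2+\gamma/2$. Lemma A.1 gives $M_{p_0}(\mu_t)\le C$. Define
$$Y(t)=\langle\phi,\mu_t\rangle,\qquad\mathcal G(t)=\iint_{\mathcal U}B_\delta\,\frac{|v|^2}{\log^2|v|}\,d\mu_t\,d\mu_t,\qquad\mathcal U=\{|v|\ge r_0,\ |w|\le|v|^{3/4}\}.$$

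**Lemma B.2 (Production and depletion).** *For $0\le s\le t\le1$ and integers $k_0\le k\le K$,*
$$Y(s)+\int_s^t\mathcal G\le C\,Y(t),\tag{10}$$
$$\mu_t(S_0)\ge c,\qquad\mu_t(S_k)\ge c\,\omega_k-Ck^24^{-k}\,Y(t).\tag{11}$$

*Proof.* Outside $\mathcal U$ we have $|v|<r_0$ or $|v|<|w|^{4/3}$, so $B_\delta\le C\langle w\rangle^{4\gamma/3}$. Since $4\gamma/3\le p_0$,
$$\sup_z\int\mathbf 1_{\mathcal U^c}(z,z_*)\,B_\delta\,\mu_t(dz_*)\le C.\tag{12}$$
Use the bounded test $\phi_R=\zeta\min(\Phi(|v|^2),R)$, and put $Y_R=\langle\phi_R,\mu_t\rangle$. By (6), for almost every $t$,
$$Y_R'=\iint B_\delta\,[\mathbb E\phi_R(V')-\phi_R(v)]\,d\mu_t\,d\mu_t.$$
The gain term is symmetric in the two particles. Keep it only on $\mathcal U$ and on the mirror image of $\mathcal U$, which are disjoint. Bound the loss outside $\mathcal U$ by (12). This gives
$$Y_R'\ge-CY_R+\iint_{\mathcal U}B_\delta\,[2\mathbb E\phi_R(V')-\phi_R(v)]\,d\mu_t\,d\mu_t.$$

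Let $\theta_R=\min(1,R/\Phi(|v|^2))$. Then
$$\phi_R(v)\le\theta_R\Phi(|v|^2),\qquad\phi_R(V')\ge\theta_R\,\zeta(V')\,\Phi(\min(|V'|^2,|v|^2)).$$
By Lemma B.1, the bracket is at least $c\theta_R|v|^2/\log^2|v|$. Integrate with the factor $e^{Ct}$ and let $R\to\infty$ by monotone convergence. This proves (10).

Each $S_k$ is invariant under free flight. Test (6) with its indicator, drop the gain, and split the loss according to $\mathcal U$. For $k\ge k_0$,
$$\frac d{dt}\mu_t(S_k)\ge-C\mu_t(S_k)-Ck^24^{-k}\mathcal G(t).$$
For $S_0$ the last term is absent, because $|v|\le1<r_0$. Integrating and using (10) gives (11). □

### B.3 A surviving beam amplifies the disturbance

**Lemma B.3 (Feedback).** *There is $k_1$ with the following property. Let $k_1\le k\le K$, and suppose $Y\le2^{-\gamma k}$ on an interval $[t,t+k^{-2}]\subset[0,1]$. Then*
$$\int_t^{t+k^{-2}}\mathcal G\ \ge\ c\,k^3\int_t^{t+k^{-2}/2}Y.\tag{13}$$

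*Proof.* Since $\alpha>2$, (11) gives $\mu_s(S_k)\ge c\omega_k$ throughout the interval when $k$ is large. Put $\rho=k^{9/\gamma}$, so that
$$\rho^{\gamma/3}=k^3,\qquad k^{\alpha-2}\rho^{-4}=k^3.\tag{14}$$
We pair particles of speed at least $\rho$ with the core, and we pair beam $k$ with particles of speed below $\rho$. For large $k$ both families lie in $\mathcal U$. So $\mathcal G$ is at least half the sum of their contributions.

*The window model.* Let $|v|\ge\rho$, $\zeta(v)>0$, and $|w|\le1$. Then $\operatorname{dist}(|u|,Z)\ge4$, so $b(|u|)=1$. Hence
$$B\,\frac{|v|^2}{\log^2|v|}\ge c\,\frac{|v|^\gamma}{\log|v|}\,\phi(v)\ge ck^3\phi(v).$$
Since $\mu_s(S_0)\ge c$, the first family contributes at least $ck^3\int_{|v|\ge\rho}\phi\,d\mu_s$.

Now let $z\in S_k$, $|w|<\rho$, and $\zeta(w)>0$. Since $\rho^2=o(2^k)$, the relative speed $|u|$ is within $2$ of $2^k-w_1$ for large $k$. The only points of $Z$ in $(2^{k-1},3\cdot2^{k-1})$ are $2^k$ and points of the form $2^k-2^j$. Each of them equals $2^k$ minus an element of $Z$. As $\operatorname{dist}(w_1,Z)>5$, it follows that $\operatorname{dist}(|u|,Z)\ge3$, and again $b(|u|)=1$. Using $\phi(w)\le\rho^2$, the second family contributes at least
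$$c\,\omega_k\,2^{\gamma k}\,\frac{4^k}{k^2}\,\mu_s(|w|<\rho,\ \zeta>0)\ \ge\ c\,k^{\alpha-2}\rho^{-2}\int_{|w|<\rho}\phi\,d\mu_s.$$
By (14), $\mathcal G(s)\ge ck^3Y(s)$ on the whole interval, which gives (13).

*The hard-sphere model.* Here $\gamma=1$, and the core and beams lie in the plane $x_3=0$. The same two families give
$$\mathcal G(s)\ge c\,\big\langle g(v)\sin^2(\pi x_3),\mu_s\big\rangle,\qquad g(v)=\begin{cases}|v|^3/\log^2|v|,&|v|\ge\rho,\\ k^{\alpha-2},&|v|<\rho.\end{cases}$$
The weight vanishes on that plane, so we use free flight to move particles away from it. The collision frequency of a particle is at most $C\langle v\rangle$. Dropping the gain in (6), with an integrating factor, gives
$$\mu_{s+r}\ge(\mathsf T_r)_\#\big(e^{-C\langle v\rangle r}\mu_s\big).$$

Let $\ell(v)=1/(4\max(|v|,\rho))$. Then $\ell\le k^{-2}/2$ and $\langle v\rangle\ell\le1$. The weight $\mathbf 1_{r\le\ell}/\ell$ has integral one over $r\ge0$. Fubini's theorem and the last inequality therefore yield
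$$\begin{aligned}\int_t^{t+k^{-2}}\mathcal G&\ge c\int_t^{t+k^{-2}/2}\!\int_0^{k^{-2}/2}\Big\langle\frac{\mathbf 1_{r\le\ell}}{\ell}\,g\sin^2(\pi x_3),\ \mu_{s+r}\Big\rangle\,dr\,ds\\&\ge c\int_t^{t+k^{-2}/2}\Big\langle\frac g\ell\int_0^\ell\sin^2\big(\pi(x_3+rv_3)\big)\,dr,\ \mu_s\Big\rangle\,ds.\end{aligned}$$
The mean of $\sin^2(\pi\,\cdot)$ over any interval of length $l\le1/4$ is at least $cl^2$. The last test function is therefore at least $cg(\ell v_3)^2$.

Where $\zeta>0$ we have $|v_3|\ge\langle v\rangle^{3/4}$. For $|v|\ge\rho$ this gives
$$g(\ell v_3)^2\ge c\,\frac{|v|^{5/2}}{\log^2|v|}\ge c\rho^{1/3}\phi.$$
For $|v|<\rho$ it gives
$$g(\ell v_3)^2\ge ck^{\alpha-2}\rho^{-2}\ge ck^{\alpha-2}\rho^{-4}\phi.$$
By (14), both bounds equal $ck^3\phi$. This proves (13). □

### B.4 Growth independent of the seed

**Proposition B.4 (Uniform escape).** *If $Y(t_0)\ge2^{-\gamma J}$ for some integer $J\le K$, then*
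$$Y(t)\ge e^{-C/(t-t_0)}\qquad(t_0<t\le1),$$
*with $C$ independent of $J$.*

*Proof.* We first show that, for $k_1\le k\le K$ and $s+k^{-2}\le1$,
$$Y(s)\ge2^{-\gamma(k+1)}\quad\Longrightarrow\quad Y(s')\ge2^{-\gamma k}\ \text{ for some }s'\in[s,s+k^{-2}].\tag{15}$$
If the conclusion fails, Lemma B.3 applies. Using (10) on both sides of (13) gives $Y(s+k^{-2})\ge ckY(s)$. Enlarge $k_1$ so that $ck_1\ge4\ge2^\gamma$. Then $Y(s+k^{-2})\ge2^{-\gamma k}$, a contradiction.

Let $k=\max\big(k_1,\lceil1/(t-t_0)\rceil+1\big)$. If $J\le k$, then $Y(t_0)\ge2^{-\gamma k}$ already. Otherwise apply (15) with the indices $J-1,J-2,\dots,k$. The total time used is at most
$$\sum_{j\ge k}j^{-2}\le\frac1{k-1}\le t-t_0.$$
In both cases $Y$ reaches $2^{-\gamma k}$ by time $t$. By (10), $Y(t)\ge c2^{-\gamma k}\ge e^{-C/(t-t_0)}$. □

*Proof of Theorem B(ii).* By (9), the solution from $\widetilde\mu^K$ has $Y(0)\ge2^{-\gamma K}$. Proposition B.4 gives
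$$Y(t)\ge e^{-C/t}\qquad(0<t\le1).\tag{16}$$
The law $\mu^K$ is stationary and has $\langle\phi,\mu^K\rangle=0$. These two conservative solutions are unique by Theorem A(i).

All laws under consideration lie in one compact set $\{M_{p_0}\le C\}$. On this set $\langle\phi,\cdot\rangle$ is continuous, because $p_0>2$. Its subsets $\{\langle\phi,\cdot\rangle=0\}$ and $\{\langle\phi,\cdot\rangle\ge e^{-2C/T}\}$, with $C$ from Proposition B.4, are compact and disjoint. Take $\varepsilon_T$ to be their $W_1$ distance. □

*Proof of Theorem B(i).* We have $\widetilde\mu^K\to\mu_*$. Apply Lemmas A.1(a) and A.3 with exponent $p_0$, and diagonalize over horizons. A subsequence of the seeded solutions converges to a global conservative solution $\mu_t$ from $\mu_*$. The bound (16) passes to the limit, so $\mu_t\ne\mu_*$ for $0<t\le1$. The equation is autonomous and $\mu_*$ is stationary, so $\mu_{(t-\tau)_+}$ is a solution for every $\tau\ge0$.

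Lemma A.1(a) bounds each $M_p$ with $p<2+\gamma$. In particular $M_{1+\gamma}$ is locally bounded. Dominated convergence in (6) then gives conservation of momentum.

For the entropy in the window model, write $H(f)=\int f\log f$. We use the following theorem of Arkeryd (1972). For a bounded collision kernel depending on relative speed and scattering angle, and for $f_0\ge0$ with $(1+|v|^2+|\log f_0|)f_0\in L^1$, the homogeneous Boltzmann equation has a nonnegative $L^1$ solution that conserves mass and energy and satisfies $H(f_t)\le H(f_0)$.

Apply this to the kernel $\min(B,j)$ and the density of $\widetilde\mu^K$. By Lemma A.1(a), these solutions have $M_{p_0}$ bounded uniformly in $j$. Their defects for the kernel $B$ therefore vanish as $j\to\infty$. By Lemma A.3 and uniqueness, they converge to the seeded solution.

Entropy, set to $+\infty$ on laws without a density, is lower semicontinuous under weak convergence with bounded second moments. Also $H(\widetilde\mu^K)\to H(\mu_*)<\infty$ by dominated convergence. Letting $j\to\infty$ and then $K\to\infty$ shows that $\mu_t$ is spatially uniform and has a density with $H(f_t)\le H(f_0)$. □

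*Proof of Theorem B(iii).* Let $\delta>0$, and suppose $Y(T/2)=0$. By (10), $Y=0$ on $[0,T/2]$ and $\int_0^{T/2}\mathcal G=0$. By (11), the core and every beam keep positive mass on this interval. But $B_\delta>0$ on $S_k\times S_0$, which lies in $\mathcal U$ for large $k$. So $\mathcal G>0$, a contradiction. Thus $Y(T/2)>0$. Proposition B.4 with $K=\infty$ gives $Y(T)\ge e^{-2C/T}$, and hence $W_1(\mu_T,\mu_*)\ge\varepsilon_T$.

For the first module sequence, start with any consistent one. The target rate vanishes on all pairs of freely transported samples of $\mu_*$. For fixed $N$ and $L$, the probability of any collision therefore tends to zero as $m\to\infty$. The freely transported particles are independent samples of $\mu_*$. Letting $N,L\to\infty$ slowly enough gives convergence to $\mu_*$.

For the second, let $a^{(i)}$ be the multiplier of $B_{1/i}$. It is admissible, and $a^{(i)}\to a$ uniformly. Apply Lemma A.4 to $a^{(i)}$ with exponent $p_0$. We obtain $N_i,L_i\ge i$ and a module within $1/i$ of $a^{(i)}$ on $\{t+|v|+|w|+M_2\le i\}$. They can be chosen so that, with probability at least $1-1/i$, the output is within $\varepsilon_T/2$ of a conservative $B_{1/i}$-solution. These modules are consistent for $a$, and the claim follows from the triangle inequality. □

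*Proof of Theorem A(ii).* The hypotheses force $\gamma>0$. Use the window model, with $M=M_p(\mu_*)+M_p(\pi_{\rm s})$, and apply Le Cam's two-point argument. Samples of size $N$ from $\mu^K$ and $\widetilde\mu^K$ can be coupled to agree with probability at least $1-N2^{-\gamma K}$. Give the estimator the same internal randomness in both cases. When the samples agree, its two errors sum to at least $\varepsilon_T$. One of the two expected errors is therefore at least
$$\tfrac12\varepsilon_T\,(1-N2^{-\gamma K}).\tag{17}$$
Let $K\to\infty$. □

The bound (17) holds in both models, and both laws have $M_{2+\gamma}\le CK^{\alpha+1}$. Choosing $K$ of order $M^{1/(\alpha+1)}$ gives the sample bound stated in Section 4.

## C SUPERQUADRATIC RATES

*Proof of Theorem A(iii).* We accept only collisions that make the two energies less equal. Put $S=|v|^2+|w|^2$ and $\theta=\min(|v|^2,|w|^2)/S$. Let $\theta'$ be the same ratio after the collision. Define
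$$a=\min(1,S)\,\big(\theta-\tfrac14\big)_+\big(\tfrac14-\theta'\big)_+,$$
with $a=0$ when $S=0$. The velocity gradients of $\theta$ and $\theta'$ are $O(S^{-1/2})$, so $a$ is a Lipschitz multiplier. It is invariant under simultaneous rotation of $v,w,n$. On its support the two speeds are comparable, so
$$\lambda\le C\min(\langle v\rangle,\langle w\rangle)^\gamma,\qquad\lambda\,(\langle v\rangle^2+\langle w\rangle^2)\le C\langle v\rangle^\gamma\langle w\rangle^2.\tag{18}$$

Let $\mu_0$ have uniform position and velocity uniform on the sphere $|v|^2=2$. Suppose a solution exists on $[0,T]$. Its velocity marginal $f_t$ solves the homogeneous equation, and so does every rotation $g_t$ of it. The first bound in (18) gives
$$\|Q(f)-Q(g)\|_{\rm TV}\le C\,M_\gamma(f)\,\|f-g\|_{\rm TV}.$$
By Gronwall's lemma, $f_t$ is rotation invariant. The second bound in (18) justifies testing with $|v|^s$ for $0<s\le2$. In particular, $\int|v|^2\,df_t=2$.

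Fix $s\in(0,2)$ with $s+\gamma>4$. Then
$$\Delta|v|^s=S^{s/2}[F(\theta')-F(\theta)],\qquad F(\theta)=\theta^{s/2}+(1-\theta)^{s/2}.$$
The function $F$ is strictly increasing on $[0,1/2]$. Hence $\lambda\,\Delta|v|^s\le0$ everywhere.

Let $I_k=\{2^k\le|v|^2<2^{k+1}\}$ for $k\ge0$. For $v,w\in I_k$ we have $\theta\ge1/3$. Given the two speeds, rotation invariance shows that the event
$$(v\cdot n)^2\le\tfrac15|v|^2,\qquad(w\cdot n)^2\ge\tfrac45|w|^2$$
has a positive probability depending only on $d$. On this event,
$$|w'|^2=|w|^2-(w\cdot n)^2+(v\cdot n)^2\le S/5,\qquad|u|\ge2^{k/2}(2-\sqrt2)/\sqrt5.$$
Consequently
$$\frac d{dt}\int|v|^s\,df_t\le-c\sum_{k\ge0}2^{k(s+\gamma)/2}f_t(I_k)^2.$$

The unit ball holds energy at most one. By the Cauchy–Schwarz inequality,
$$1\le\Big(\sum_{k\ge0}2^{k+1}f_t(I_k)\Big)^2\le4\sum_{k\ge0}2^{k(4-s-\gamma)/2}\ \sum_{k\ge0}2^{k(s+\gamma)/2}f_t(I_k)^2.$$
The first series on the right converges. Thus the nonnegative quantity $\int|v|^s\,df_t$ starts at $2^{s/2}$ and decreases at a rate bounded below by a positive constant. This bounds $T$ in terms of $d$ and $\gamma$ alone. □
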